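\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\Uad}{U_{\rm ad}}

\begin{document}

\title{Determining observations for bilinear control of age--space
structured populations with scalar feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu, Wang and Liang derived necessary optimality conditions for age--space
structured populations with a scalar surveillance feedback, which enters the
adjoint through a term of rank one. We ask how many real observations are
needed to tell the solutions of these conditions apart, for all normalized
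convex state costs at once. Consider one species with removal rate
$0\le u\le U$, horizon $T$ and control weight $\alpha$. Assume that $UT$ is
small, that the data do not depend on position, and that the feedback has
nonzero derivative at the initial state. As $\alpha\downarrow0$, the number
has exact order $\alpha^{-1/2}$ if the feedback acts on mortality only. If it
acts on births, the order is $\alpha^{-2/3}$,
$\alpha^{-2/3}|\log\alpha|^{1/3}$ and $\alpha^{-5/7}$ in one, two and three
space dimensions. The upper bounds use time averages, and they make the
first-order conditions sufficient among controls with equal observations. The
lower bounds hold for all $U$ and $T$ and for arbitrary $C^1$ observations.
The upper bounds fail without a restriction on $UT$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper measures how far the first-order theory of Yu, Wang and Liang
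\cite{YWL} can be pushed towards uniqueness and global optimality. In their
model the vital rates depend on one scalar observable $E(t)$. The resulting
correction of the adjoint has rank one in age and space and, under a kernel
hypothesis, is found from a scalar Volterra equation that is always solvable
\cite[Theorem~4.9]{YWL}. One might therefore hope that a few numbers suffice
to remove whatever ambiguity the feedback leaves in the optimality system. We
show that the number required grows like a power of the inverse control
weight, and we identify the power.

Let
\[
\mathcal I_a=(0,1),\qquad Q=(0,T)\times\mathcal I_a\times\Omega,\qquad
\Omega\subset\R^d,\quad d\in\{1,2,3\},\qquad D=\partial_t+\partial_a ,
\]
and let $\Delta$ be the Neumann Laplacian in $x$. We take the one-species
case of the model in \cite{YWL}, without interaction kernel and with a
separable birth law:
\begin{equation}
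\label{eq:state}
\begin{gathered}
Dy-\Delta y+\mu(E(t),a,x)y+uy=0,\qquad
y(t,0,x)=\varphi(E(t))\,b(t,x),\qquad y(0)=y^{\rm in},\\
b(t,x)=\int_0^1\beta(a)y\,da,\qquad
E(t)=\int_0^1\!\!\int_\Omega\chi(a,x)y\,dx\,da .
\end{gathered}
\end{equation}
Write $y=S(u)$ and $E^{\rm in}=E(0)$. Unmarked norms and inner products are
those of $L^2$. The control problem is to minimize
\[
j(u)=\Phi(S(u))+\frac\alpha2\|u\|^2
\quad\text{over}\quad
\Uad=\{u\in L^\infty(Q):0\le u\le U\}.
\]
The state cost $\Phi$ ranges over the class $\mathcal C$ of convex $C^1$
functions on $L^2(Q)$ with $\|\Phi'\|\le1$ on $S(\Uad)$. The tracking and
time-averaged surveillance costs of \cite{YWL} belong to $\mathcal C$ after
$j$ is divided by a constant. A control $\bar u$ is \emph{stationary} if it
satisfies the necessary condition of \cite[Theorem~5.8]{YWL},
\begin{equation}
\label{eq:stationary}
\bar u=\Pi_{[0,U]}(\bar yp/\alpha),
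\end{equation}
where $\bar y=S(\bar u)$ and $p$ is the feedback-corrected adjoint with
source $\Phi'(\bar y)$.

A \emph{family of $k$ observations} is a $C^1$ map
$\mathcal O:L^2(Q)\to\R^k$. It is \emph{determining} if, for every
$\Phi\in\mathcal C$, the map $\mathcal O\circ S$ is injective on the set of
stationary controls. Let $k(\alpha)\in\{0,1,\ldots,\infty\}$ be the least size
of a determining family. This is a worst-case quantity: the observations are
fixed before the cost, and a particular cost may need fewer. Put
\[
\Xi_1(\alpha)=\alpha^{-2/3},\qquad
\Xi_2(\alpha)=\alpha^{-2/3}|\log\alpha|^{1/3},\qquad
\Xi_3(\alpha)=\alpha^{-5/7}.
\]
All results below are for small $\alpha$, under the regularity and positivity
conditions of Assumption~\ref{ass:data}.

\paragraph{Main result A: upper bounds and sufficiency.}
Let $UT$ be below a threshold that depends neither on $\alpha$ nor on $\Phi$.
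Then $k(\alpha)=0$ without feedback, $k(\alpha)\le C\alpha^{-1/2}$ if
$\varphi$ is constant, and $k(\alpha)\le C\,\Xi_d(\alpha)$ in general. The
observations are time averages of the type used in \cite{YWL}. Each
stationary control is the unique minimizer of $j$ among all admissible
controls that share its observations (Theorem~\ref{thm:upper}).

\paragraph{Main result B: matching lower bounds.}
Let $\mu,\chi,y^{\rm in}$ be independent of $x$, and let $U,T>0$ be
arbitrary. Then
\[
\partial_E\mu(E^{\rm in},\cdot)\not\equiv0
\ \Longrightarrow\ k(\alpha)\ge c\,\alpha^{-1/2},
\qquad
\varphi'(E^{\rm in})\ne0
\ \Longrightarrow\ k(\alpha)\ge c\,\Xi_d(\alpha).
\]
With fewer observations, sufficiency fails already for a quadratic tracking
cost in $\mathcal C$ (Theorem~\ref{thm:lower}).

\paragraph{Main result C: the restriction on $UT$ is needed.}
If $T\le1$, $UT\ge100$ and there is no feedback, then $k(\alpha)=\infty$
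(Proposition~\ref{prop:large}).

\medskip
The difference between deaths and births has the following source. A change
in mortality is integrated along cohorts, so its first-order effect involves
only the time primitive of the change in $E$. The birth law multiplies
$\varphi(E)$ by the field $b$, which solves a heat equation. Nothing smooths
across cohorts, so the adjoint at age zero can concentrate on a very short
time interval. Hence $b$ has to be resolved at every instant, in the dual norm
of $H^1(\Omega)$. The price is governed by the sum of the reciprocal
eigenvalues of $1-\Delta$, which diverges from $d=2$ on.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:state} derives
an exact formula for cost increments. Sections~\ref{sec:upper}
and~\ref{sec:lower} deduce the upper and the lower bounds from it.

\section{Literature Review}
\label{sec:lit}

Vital rates that depend on a weighted population size go back to Gurtin and
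MacCamy \cite{GM}. For the state equation with diffusion and for its control
see \cite{Langlais,Anita}. A rank-one adjoint formula for a stationary
size-structured model appears in \cite{YW}. The time-dependent optimality
system that we study is that of \cite{YWL}, where uniqueness and sufficiency
are not addressed.

Uniqueness of optimal controls in age-structured problems with quadratic
control cost is usually proved when the horizon is short relative to the
control weight \cite{BI,FL}. Ahmad Ali, Deckelnick and Hinze \cite{ADH}
certify global optimality in semilinear elliptic problems when the adjoint is
small relative to a power of $\alpha$. Their method is to expand the cost
exactly about a stationary point, and we do the same. For sparse bilinear
control, \cite{ED} obtains uniqueness when the supports of stationary controls
are small relative to $\alpha$. In the other direction, Pighin \cite{Pighin}
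produces nonconvexity and nonuniqueness by choosing large targets. We also use
his idea of adapting the target to the curvature of the control-to-state map.

Three further ideas are borrowed. Determining functionals, and local averages
in that role, come from dissipative dynamics \cite{FP,JT,Chueshov}. The
linearity of a feedback-free harvesting equation in the pair $(y,uy)$
underlies existence proofs in \cite{Anita} and motivates
Proposition~\ref{prop:identity}. The count of coordinate vectors close to a
subspace, in the proof of Theorem~\ref{thm:lower}, is a classical argument
from the theory of widths \cite{Pinkus}.

The uniqueness criteria above require some quantity to be small relative to
$\alpha$, and the counterexamples do not measure the extent of the failure. We
treat all small $\alpha$ and obtain upper and lower bounds of the same order.
We know of no earlier bound on the number of determining observations for this
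optimality system.

\section{State equation, adjoint, and an exact increment formula}
\label{sec:state}

\subsection{Structural assumptions}

Let $X=L^2(\mathcal I_a\times\Omega)$ and $V=L^2(\mathcal I_a;H^1(\Omega))$.
Subscripts $E$ denote derivatives, and $\iint$ denotes integration in $(a,x)$.

\begin{assumption}[Data]
\label{ass:data}
The domain $\Omega$ is bounded, and convex or of class $C^2$. The weights
$\beta,\chi$ are Lipschitz, nonnegative and not identically zero. The datum
$y^{\rm in}\in V\cap L^\infty$ has a positive lower bound. The function
$\varphi\in C^2([0,\infty))$ is positive and bounded. Finally $\mu\ge0$, and
$\mu,\mu_E,\mu_{EE},\partial_a\mu_E$ are continuous on
$[0,\infty)\times[0,1]\times\overline\Omega$.
\end{assumption}

This assumption is in force throughout. Constants $c,C>0$ may depend on these
data and on $T,U$, but never on $\alpha$, $\Phi$ or the observations.

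Let $\W$ be the Banach space of functions on $Q$ with finite norm
\[
\|z\|_\W^2=\|Dz\|^2+\|\Delta z\|^2
+\int_{-T}^1\ \sup_{a-t=r}\|z(t,a,\cdot)\|_{H^1(\Omega)}^2\,dr .
\]
This norm dominates $\sup_t\|z(t)\|_V$ and the norms in
$L^2(0,T;H^1(\Omega))$ of the traces at $a=0$ and $a=1$. Let $\W_0$ consist of
the $p\in\W$ that vanish at $t=T$ and at $a=1$, and write $p^0=p|_{a=0}$. On
each cohort $a-t=r$ the operator $D-\Delta$ is the heat operator. Its $L^2$
regularity estimate, integrated in $r$, gives
\begin{equation}
\label{eq:maxreg}
\|z\|_\W\le C\big(\|Dz-\Delta z\|+\|z(0)\|_V
+\|z|_{a=0}\|_{L^2(0,T;H^1)}\big),
\end{equation}
and likewise backward in time. We also use the balance law
\begin{equation}
\label{eq:balance}
\partial_t\int_0^1 f\,da=\int_0^1Df\,da+f|_{a=0}-f|_{a=1}.
\end{equation}

\subsection{State and adjoint estimates}

For $u,\bar u\in\Uad$ we always write
\[
h=u-\bar u,\qquad z=y-\bar y,\qquad e=E-\bar E,\qquad g=b-\bar b .
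\]

\begin{lemma}[State estimates]
\label{lem:state}
For $u\in\Uad$, problem \eqref{eq:state} has a unique nonnegative solution,
and $c\le y\le C$, $\|y\|_\W+\|E'\|_\infty\le C$. Moreover
\begin{equation}
\label{eq:lip}
\|z\|_\W+\|e\|_{H^1(0,T)}+\|(\partial_t+1-\Delta)g\|\le C\|h\|,
\qquad \|z/\bar y\|\le L\|h\| ,
\end{equation}
where $L=C_0Te^{UT}$, and $C_0$ depends only on the data and on an upper bound
for $T$.
\end{lemma}

\begin{proof}
Local existence and uniqueness follow by contraction along cohorts, as in
\cite{Anita,Langlais}. Once $E$ is known the problem is linear and order
preserving. For large $\kappa$ we have
$\|\varphi\|_\infty\int\beta e^{-\kappa a}\le1$, so $Ce^{\kappa(t-a)}$ is a
supersolution. Thus the solution is global, and $\mu\le m$,
$\varphi\ge\varphi_0>0$ along it. For large $\kappa$ also
$\varphi_0\int\beta e^{\kappa a}\ge1$, so $ce^{-(m+U)t}e^{\kappa(a-t)}$ is a
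subsolution. None of these constants depends on $U$.

The energy estimate bounds $y$ in $L^2(0,T;V)$, hence $b$ in $L^2(0,T;H^1)$,
and \eqref{eq:maxreg} bounds $\|y\|_\W$. Apply \eqref{eq:balance} to $\chi y$
and use $\iint\chi\Delta y=-\iint\nabla\chi\cdot\nabla y$ to bound $E'$.

The difference of two states solves
\begin{equation}
\label{eq:diff}
\begin{aligned}
Dz-\Delta z+(\mu(\bar E)+\bar u)z&=-hy-(\mu(E)-\mu(\bar E))y,\\
z|_{a=0}&=\varphi(\bar E)g+(\varphi(E)-\varphi(\bar E))b,\qquad z(0)=0 .
\end{aligned}
\end{equation}
Here $|e(t)|+\|z(t,0,\cdot)\|\le C\|z(t)\|_X$. Testing with $z$ and dropping
the term $\bar uz^2\ge0$ gives
\[
\frac{d}{dt}\|z\|_X^2+2\|\nabla z\|_X^2\le C\|z\|_X^2+C\|h\|_X\|z\|_X ,
\]
with $C$ independent of $U$. Therefore $\|z(t)\|_X\le C\int_0^t\|h\|_X$. With
the lower bound on $\bar y$ this proves the second inequality in
\eqref{eq:lip}. It also bounds $z$ in $L^2(0,T;V)$, and then in $\W$ by
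\eqref{eq:maxreg}. The bounds on $e$ and $g$ follow from \eqref{eq:balance}
applied to $\chi z$ and $\beta z$.
\end{proof}

The same energy estimate, applied to difference quotients, shows that $S$ is
continuously differentiable from the $L^\infty$ norm to $C([0,T];X)$; compare
\cite[Theorem~3.14, Proposition~3.15]{YWL}. The derivative $z=S'(\bar u)h$
solves
\begin{equation}
\label{eq:lin}
Dz-\Delta z+(\mu(\bar E)+\bar u)z=-(h+\mu_E(\bar E)e)\bar y,\qquad
z|_{a=0}=\varphi(\bar E)g+\varphi'(\bar E)e\bar b,
\end{equation}
with $z(0)=0$, $e=\iint\chi z$ and $g=\int\beta z\,da$. This system is
solvable for all $h\in L^2(Q)$ and obeys \eqref{eq:lip}.

The feedback-corrected adjoint operator of \cite{YWL} is, in our case,
\[
\begin{gathered}
\mathcal L_{\bar u}^*p=-Dp-\Delta p+(\mu(\bar E)+\bar u)p
-\varphi(\bar E)\beta p^0-\ell(p)\chi,\\
\ell(p)=-\iint\mu_E(\bar E)\bar yp+\varphi'(\bar E)\int_\Omega\bar b\,p^0 .
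\end{gathered}
\]

\begin{lemma}[Adjoint estimate]
\label{lem:adjoint}
The operator $\mathcal L_{\bar u}^*:\W_0\to L^2(Q)$ is an isomorphism. It and
its inverse are bounded uniformly in $\bar u\in\Uad$.
\end{lemma}

\begin{proof}
Boundedness is clear. Testing $\mathcal L_{\bar u}^*p=q$ with $p$ gives
\[
-\frac{d}{dt}\|p\|_X^2+\|p^0(t)\|^2
\le C\big(\|p^0(t)\|+\|p\|_X+\|q\|_X\big)\|p\|_X .
\]
By Young's and Gronwall's inequalities, $\|p\|+\|p^0\|\le C\|q\|$. The
backward form of \eqref{eq:maxreg} then gives $\|p\|_\W\le C\|q\|$. This bound
is uniform if the lower-order terms are multiplied by a parameter in $[0,1]$.
The method of continuity, started from $-D-\Delta$, gives surjectivity.
\end{proof}

\subsection{The increment formula}

\begin{proposition}[Exact increments]
\label{prop:identity}
Let $u,\bar u\in\Uad$, $p\in\W_0$ and $q=\mathcal L_{\bar u}^*p$. Then
\begin{equation}
\label{eq:identity}
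(q,z)+\frac\alpha2\big(\|u\|^2-\|\bar u\|^2\big)
=\int_Q\frac y{\bar y}(\alpha\bar u-\bar yp)h
+\frac\alpha2\|h\|^2-\alpha\int_Q\frac{\bar uhz}{\bar y}
+R_{\rm int}+R_{\rm tr},
\end{equation}
where
\begin{align*}
R_{\rm int}&=-\int_Qp\,\big[(\mu(E)-\mu(\bar E))y-\mu_E(\bar E)e\bar y\big],\\
R_{\rm tr}&=\int_0^T\!\!\int_\Omega p^0\,
\big[(\varphi(E)-\varphi(\bar E))b-\varphi'(\bar E)e\bar b\big].
\end{align*}
\end{proposition}

\begin{proof}
Multiply \eqref{eq:diff} by $p$ and integrate by parts. The only boundary term
is the integral of $p^0z|_{a=0}$, and one finds
$(q,z)=-\int_Qphy+R_{\rm int}+R_{\rm tr}$. Add
$\alpha(\bar u,h)+\frac\alpha2\|h\|^2$ and use
$\alpha\bar uh=\alpha\bar uh\,(y-z)/\bar y$.
\end{proof}

Both remainders vanish when $E\equiv\bar E$. In general the two brackets equal
$\mu_E(\bar E)ez+O(e^2)$ and $\varphi'(\bar E)eg+O(e^2)$, so
\begin{equation}
\label{eq:crude}
|R_{\rm int}|+|R_{\rm tr}|\le C\|p\|_\W\|h\|^2 .
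\end{equation}
Their quadratic part is
\begin{equation}
\label{eq:Q}
\mathcal Q_{\bar u}(p,h)=
-\int_Qp\big(\mu_E(\bar E)ez+\tfrac12\mu_{EE}(\bar E)e^2\bar y\big)
+\int_0^T\!\!\int_\Omega p^0
\big(\varphi'(\bar E)eg+\tfrac12\varphi''(\bar E)e^2\bar b\big),
\end{equation}
with $z,e,g$ taken from \eqref{eq:lin}. It is a quadratic form in
$h\in L^2(Q)$ of norm at most $C\|p\|_\W$.

\section{Time averages that make the optimality system sufficient}
\label{sec:upper}

Let $(\omega_i)_{i\ge0}$ be an orthonormal basis of $L^2(\Omega)$ with
$(1-\Delta)\omega_i=\lambda_i\omega_i$ and $1=\lambda_0<\lambda_1\le\cdots$.
Choose the signs so that the positive parts satisfy
$\|\omega_i^+\|^2\ge\frac12$. The dual norm of $H^1(\Omega)$ is given by
$\|g\|_{-1}^2=\sum\lambda_i^{-1}(g,\omega_i)^2$. For large $\Lambda$ set
\[
N_i=\lceil\Lambda^2/\lambda_i\rceil\quad(\lambda_i\le\Lambda),\qquad
M=\sum_{i\ge1,\ \lambda_i\le\Lambda}N_i\ \ge\ \Lambda^2/\lambda_1 .
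\]
Weyl's law $\lambda_i\asymp(1+i)^{2/d}$ gives $M\asymp\Lambda^2$,
$\Lambda^2\log\Lambda$ and $\Lambda^{5/2}$ for $d=1,2,3$. For a constant
$\nu>0$ and $\alpha<\alpha_0(\nu)$ it follows that
\begin{equation}
\label{eq:scale}
\Lambda=\frac{\nu}{\alpha\,\Xi_d(\alpha)}
\quad\Longrightarrow\quad
M\asymp\nu^{m_d}\,\Xi_d(\alpha),\qquad \alpha\Lambda M\asymp\nu^{m_d+1}.
\end{equation}
Here $m_1=m_2=2$, $m_3=5/2$, and the implied constants do not depend on $\nu$.

\begin{lemma}[Remainders under equal averages]
\label{lem:remainder}
Let $\|p\|_\W\le1$. Suppose that $e$ has mean zero on each of $N$ equal
subintervals of $(0,T)$. Then $|R_{\rm int}|\le CN^{-2}\|h\|^2$. Suppose also
that, whenever $\lambda_i\le\Lambda$, the function $g_i=(g,\omega_i)$ has mean
zero on each of $N_i$ equal subintervals. Then
$|R_{\rm tr}|\le C(N^{-1}\Lambda^{-1}+N^{-3/2})\|h\|^2$.
\end{lemma}

\begin{proof}
The primitive $\Theta(t)=\int_0^te$ vanishes at all nodes. By \eqref{eq:lip}
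and Poincar\'e's inequality on each subinterval,
\[
\|e\|_\infty\le CN^{-1/2}\|h\|,\qquad \|e\|\le CN^{-1}\|h\|,\qquad
\|\Theta\|\le CN^{-2}\|h\| .
\]
Put $\Gamma(t)=\iint\mu_E(\bar E)pz$. Since $\bar E$ is Lipschitz,
\eqref{eq:balance} gives
\[
|\Gamma'|\le C\big(\|p\|_X+\|Dp\|_X+\|p^0(t)\|\big)\|z\|_X+C\|p\|_X\|Dz\|_X .
\]
The factors $\|z\|_X$ and $\|p\|_X$ are bounded uniformly in time by $C\|h\|$
and $1$, so $\|\Gamma'\|\le C\|h\|$. The first claim follows from
$R_{\rm int}=\int_0^T\Theta\Gamma'\,dt+O(\|e\|^2)$.

Next put $f_i=g_i'+\lambda_ig_i$, so that $\sum\|f_i\|^2\le C\|h\|^2$ by
\eqref{eq:lip}. As $g_i(0)=0$, we have $\|g_i'\|\le\|f_i\|$ and
$\|g_i\|_\infty^2\le\lambda_i^{-1}\|f_i\|^2$. For $\lambda_i\le\Lambda$ the
vanishing means give $\|g_i\|_\infty^2\le(T/N_i)\|f_i\|^2$. Hence
$\lambda_i^{-1}\|g_i\|_\infty^2\le C\Lambda^{-2}\|f_i\|^2$ for every $i$, and
so $\sup_t\|g(t)\|_{-1}\le C\Lambda^{-1}\|h\|$. Finally
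\[
|R_{\rm tr}|\le C\|p^0\|_{L^2(0,T;H^1)}\,\|e\|\,
\Big(\sup_t\|g(t)\|_{-1}+\|e\|_\infty\Big).\qedhere
\]
\end{proof}

\begin{theorem}[Upper bounds]
\label{thm:upper}
For small $\alpha$ there is a family $\mathcal O$ of at most
$C\,\Xi_d(\alpha)$ observations of the form
$y\mapsto\int_I(\eta,y(t))_X\,dt$, with $I$ an interval and $\eta\in X$, such
that
\begin{equation}
\label{eq:growth}
j(u)-j(\bar u)\ge\alpha\Big(\frac38-UL\Big)\|u-\bar u\|^2
\end{equation}
for every $\Phi\in\mathcal C$, every stationary $\bar u$, and every $u\in\Uad$
with $\mathcal O(S(u))=\mathcal O(S(\bar u))$. If $\varphi$ is constant,
$C\alpha^{-1/2}$ observations suffice. If also $\mu_E\equiv0$, none is needed.
In particular, the family is determining whenever
\begin{equation}
\label{eq:small}
C_0\,UTe^{UT}\le\tfrac14 .
\end{equation}
\end{theorem}

\begin{proof}
Take $q=\Phi'(\bar y)$ in \eqref{eq:identity}, so that $\|p\|_\W\le C$ by
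Lemma~\ref{lem:adjoint}. By convexity, $j(u)-j(\bar u)$ is at least the left
side. The first integrand on the right is nonnegative by
\eqref{eq:stationary}. The third term is at least $-\alpha UL\|h\|^2$ by
\eqref{eq:lip}. It remains to ensure that
$|R_{\rm int}|+|R_{\rm tr}|\le\frac\alpha8\|h\|^2$.

Without feedback both remainders vanish. If $\varphi$ is constant, then
$R_{\rm tr}=0$. We observe the integrals of $E$ over
$N=\lceil C\alpha^{-1/2}\rceil$ equal subintervals and apply
Lemma~\ref{lem:remainder}. In general we take $N=M$, and for each
$\lambda_i\le\Lambda$ we also observe the $N_i$ integrals with weight
$\eta=\beta\omega_i$. There are $2M+N_0\le CM$ observations. Since
$M\ge c\Lambda^2$, the remainders are at most $C(\Lambda M)^{-1}\|h\|^2$.
Choose $\nu$ large in \eqref{eq:scale}.

Under \eqref{eq:small} we have $UL\le\frac14$. If $u$ and $\bar u$ are both
stationary, adding \eqref{eq:growth} to its copy with the roles exchanged
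gives $u=\bar u$.
\end{proof}

\section{Lower bounds and examples}
\label{sec:lower}

\subsection{Stationary controls with equal observations}

A \emph{reference control} is a smooth $u_*=u_*(t,a)\in\Uad$ that vanishes
near $t=T$ and near $a=1$. Let $G\subset Q$ be the open set where $0<u_*<U$. A
\emph{test adjoint} is a function $P\in\W_0$ with
\[
P\le0,\qquad Pu_*=0,\qquad \|P\|_\W\le1 .
\]
From now on constants may depend on $u_*$.

\begin{lemma}[From negative directions to stationary controls]
\label{lem:test}
Let $\mathcal P$ be a finite-dimensional Euclidean space, and let
$\sigma\mapsto h_\sigma\in L^2(G)$ be linear on $\mathcal P$ with
$\|h_\sigma\|\le|\sigma|$. Let $0<\varepsilon\le1$. Suppose that every
subspace of codimension at most $k$ contains a $\sigma$ with $|\sigma|\le1$
such that $\mathcal Q_{u_*}(P,h_\sigma)\le-\varepsilon$ for some test adjoint
$P$. There is $c_0>0$, independent of $\mathcal P$, $h_\sigma$, $k$ and
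$\varepsilon$, such that for $\alpha\le c_0\varepsilon$ every family
$\mathcal O$ of at most $k$ observations fails in both of the following ways.
\begin{enumerate}
\item[\rm(a)] The family $\mathcal O$ is not determining.
\item[\rm(b)] For some cost $\Phi(y)=\frac\alpha2\|y-y_d\|^2$ in $\mathcal C$
there are a stationary $\bar u$ and a $u\in\Uad$ with
$\mathcal O(S(u))=\mathcal O(S(\bar u))$ and $j(u)<j(\bar u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A curve with constant observations.}
Approximate in $L^2$ the images of a basis of $\mathcal P$. We may then assume
that $h_\sigma\in C_c^\infty(G)$ and $\|h_\sigma\|\le2|\sigma|$, with
$3\varepsilon/4$ in place of $\varepsilon$. Choose an open ball about
$0\in\mathcal P$ so small that, for $\theta$ in it, $u_*+h_\theta$ is
admissible, $\|h_\theta\|_\W\le1$, and
\[
|\mathcal Q_{u_*+h_\theta}(P,h_\sigma)-\mathcal Q_{u_*}(P,h_\sigma)|
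\le\varepsilon/4\qquad\text{whenever }\|P\|_\W\le1,\ |\sigma|\le1 .
\]
The map $F(\theta)=\mathcal O(S(u_*+h_\theta))$ is $C^1$ on the ball. Pick a
point $\theta_0$ where the rank of $F'$ is largest. The rank is constant near
$\theta_0$, so there the level set of $F$ is a $C^1$ manifold with tangent
space $\ker F'(\theta_0)$. This kernel has codimension at most $k$. Take
$\sigma$ in it and $P$ as in the hypothesis, and take a $C^1$ curve $\theta_s$
in the level set with velocity $\sigma$ at $s=0$.

Put $u_s=u_*+h_{\theta_s}$ and $y_s=S(u_s)$. Then
$\mathcal Q_{u_0}(P,h_\sigma)\le-\varepsilon/2$. In particular
$h_\sigma\ne0$, so $u_s\ne u_0$ for small $s\ne0$.

\emph{Sources that make $u_s$ stationary.}
The functions $u_s$ and $y_s$ are bounded in $\W\cap L^\infty$, and
$y_s\ge c$. The Neumann Laplacian on $\Omega$ has $H^2$ regularity, and the
Gagliardo--Nirenberg inequality gives
$\|\nabla f\|_{L^4}^2\le C\|f\|_\infty\|f\|_{H^2}$. By the quotient rule,
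$u_s/y_s\in\W_0$ with norm at most $C$. Define
\[
p_s=c_1P+\alpha u_s/y_s,\qquad q_s=\mathcal L_{u_s}^*p_s .
\]
For a small fixed $c_1>0$ and small $\alpha$ we have $\|q_s\|\le\frac12$. The
function $\alpha u_s-y_sp_s=-c_1y_sP$ is nonnegative. It vanishes on the set
$\{u_*>0\}$, outside which every $u_{s}$ is zero. So $u_s$ is stationary for
any cost with $\Phi'(y_s)=q_s$. Moreover the first integral in
\eqref{eq:identity} vanishes for any pair of controls on the curve.

Apply \eqref{eq:identity} with $(\bar u,u)=(u_0,u_s)$ and with
$(\bar u,u)=(u_s,u_0)$. In both cases the part $c_1P$ of the adjoint
contributes $c_1s^2\mathcal Q_{u_0}(P,h_\sigma)+o(s^2)$ to the remainders. All
other terms are at most $C\alpha s^2$, by \eqref{eq:lip} and \eqref{eq:crude}.
If $c_0$ is small, we can therefore fix $s\ne0$ with
\begin{equation}
\label{eq:two}
\begin{aligned}
(q_0,y_s-y_0)+\tfrac\alpha2\big(\|u_s\|^2-\|u_0\|^2\big)
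&\le-c_1\varepsilon s^2/4,\\
(q_s,y_0-y_s)+\tfrac\alpha2\big(\|u_0\|^2-\|u_s\|^2\big)
&\le-c_1\varepsilon s^2/4 .
\end{aligned}
\end{equation}

\emph{The costs.}
Adding the two lines gives $\varrho:=(q_s-q_0,y_s-y_0)>0$. Let
$\Psi'(r)=\Pi_{[0,1]}(r/\varrho)$ and
\[
\Phi(y)=(q_0,y)+\Psi\big((q_s-q_0,y-y_0)\big).
\]
This function is convex and $C^1$. Its gradient always lies on the segment
from $q_0$ to $q_s$, so $\Phi\in\mathcal C$. Since $\Phi'(y_0)=q_0$ and
$\Phi'(y_s)=q_s$, both $u_0$ and $u_s$ are stationary. This proves (a).

For (b) take $y_d=y_0-q_0/\alpha$. Then $\Phi'(y)=q_0+\alpha(y-y_0)$, so
$\Phi\in\mathcal C$ for small $\alpha$, and $u_0$ is stationary. By
\eqref{eq:two},
$j(u_s)-j(u_0)\le-c_1\varepsilon s^2/4+C\alpha s^2$, which is negative if
$c_0$ is small.
\end{proof}

The form $\mathcal Q$ is linear in $P$ and quadratic in $h$. In applying the
lemma it is thus enough to check the bounds on $\|h_\sigma\|$, $|\sigma|$ and
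$\|P\|_\W$ up to constant factors.

\subsection{Prescribing the feedback and the fertile density}

In this subsection and the next, $\mu,\chi,y^{\rm in}$ do not depend on $x$.
Fix $a_0\in(0,1)$, with $\mu_E(E^{\rm in},a_0)\ne0$ if such a point exists.
Choose $0<\delta<\frac12\min(a_0,1-a_0)$ so small that neither $\beta$ nor
$\chi$ vanishes identically on
\[
A=(\delta,1-\delta)\setminus[a_0,a_0+\delta].
\]
Fix a reference control $u_*\le U/2$ that is positive for $t\le T/2$,
$a\in A$, and zero for $a\notin A$. Its state $y_*$ is independent of $x$. A
star denotes evaluation along this solution. Write $f=f^\parallel+f^\perp$,
where $f^\parallel$ is the mean of $f$ over $\Omega$, and put
$\mathcal L=D-\Delta+\mu_*+u_*$.

\begin{lemma}[Prescribed linearized outputs]
\label{lem:outputs}
Let $e\in C_c^\infty(0,T/2)$. Let $g^\perp$ be a finite sum
$\sum_{i\ge1}g_i(t)\omega_i(x)$ with $g_i\in C_c^\infty(0,T/2)$, and let
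$h^0\in L^2((0,T/2)\times A)$. There is $h\in L^2(G)$, depending linearly on
these data, with
\[
\|h\|\le C\big(\|e'\|+\|(\partial_t+1-\Delta)g^\perp\|+\|h^0\|\big),
\]
such that $z=S'(u_*)h$ has the following properties for $t<T/2$.
\begin{enumerate}
\item[\rm(i)] $\iint\chi z=e$ and $(\int\beta z\,da)^\perp=g^\perp$.
\item[\rm(ii)] If $a>t$ and $a\notin A$, then $-z/y_*$ is the integral of
$h^0+\mu_E(E_*)e$ along the cohort from time $0$ to time $t$.
\item[\rm(iii)] If $h^0=0$, then $|z^\parallel|\le C\|e\|_\infty$, and
$\|z^\perp(t,a,\cdot)\|\le C\sup_{t'}\|g^\perp(t')\|$ for $a\notin A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\zeta\in C_c^\infty(A)$ with $\int\beta\zeta>0$ and
$\int\chi\zeta>0$. We look for $z=w+\zeta(a)\rho(t,x)$, where
\begin{gather*}
\mathcal Lw=-(h^0+\mu_E(E_*)e)y_*,\qquad w(0)=0,\qquad
w|_{a=0}=\varphi(E_*)\int\beta(w+\zeta\rho)\,da+\varphi'(E_*)eb_*,\\
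\rho^\parallel=\frac{e-\iint\chi w}{\iint\chi\zeta},\qquad
\rho^\perp=\frac{g^\perp-\int\beta w^\perp\,da}{\int\beta\zeta\,da}.
\end{gather*}
After $\rho$ is substituted, this is a linear problem for $w$ with a bounded
renewal operator. It splits into independent problems for $w^\parallel$ and
$w^\perp$. The energy estimate bounds $\sup_t\|w\|_X$, and the $L^2$ norms of
the traces at $a=0$ and $a=1$, by $C(\|e\|+\|g^\perp\|+\|h^0\|)$. Applying
\eqref{eq:balance} to $\chi w$ and $\beta w^\perp$, we obtain
\[
\|\rho\|+\|(\partial_t-\Delta)\rho\|
\le C\big(\|e'\|+\|(\partial_t+1-\Delta)g^\perp\|+\|h^0\|\big).
\]
Set $h=h^0-y_*^{-1}\mathcal L(\zeta\rho)$ for $t<T/2$ and $h=0$ afterwards.
Then $h\in L^2(G)$ has the stated bound. The definition of $\rho$ gives (i)
and $\rho(0)=0$, so $z$ solves \eqref{eq:lin} for $t<T/2$.

For $a\notin A$ we have $z=w$, and (ii) follows from $\mathcal Ly_*=0$. Let
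$h^0=0$. The energy estimate for $w^\parallel$ bounds $\rho^\parallel$ and
$w^\parallel|_{a=0}$ pointwise by $C\|e\|_\infty$. Integration along cohorts
gives the same bound for $w^\parallel$. Finally $\mathcal Lw^\perp=0$ and
$w^\perp|_{a=0}=\varphi(E_*)g^\perp$, and the $L^2(\Omega)$ norm of $w^\perp$
does not increase along cohorts. This proves (iii).
\end{proof}

\subsection{The lower bounds}

\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $\mu,\chi,y^{\rm in}$ be independent of $x$, and let $U,T>0$. There is
$c>0$ such that, for small $\alpha$, conclusions {\rm(a)} and {\rm(b)} of
Lemma~\ref{lem:test} hold for every family of $k$ observations in each of the
following cases:
\begin{enumerate}
\item[\rm(1)] $\mu_E(E^{\rm in},\cdot)\not\equiv0$ and $k\le c\,\alpha^{-1/2}$;
\item[\rm(2)] $\varphi'(E^{\rm in})\ne0$ and $k\le c\,\Xi_d(\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
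Fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\psi=1$ on
$[\frac14,\frac34]$. For an interval $I$ with left endpoint $t_I$, let
$\psi_I(t)=|I|^{1/2}\psi((t-t_I)/|I|)$. Then
\begin{equation}
\label{eq:bump}
\|\psi_I'\|=\|\psi'\|,\qquad \|\psi_I\|=|I|\,\|\psi\|,\qquad
\|\psi_I\|_\infty=|I|^{1/2}.
\end{equation}
Fix a small $\tau<\min(T/6,\delta/2)$ and a sign $\varsigma=\pm1$ as follows.
In case (1), $\varsigma\mu_E(E_*(t),a)\ge c$ for $t\le3\tau$ and
$a_0\le a\le a_0+2\tau$. In case (2), $\varsigma\varphi'(E_*(t))\ge c$ for
$t\le\tau$.

\medskip
\emph{Case (1).}
We first perturb a band of cohorts and later expose it to a perturbation of
$E$. Let $B=(a_0-2\tau,a_0-\tau)$ and $n>k$. Let $e$ range over the span of
the $\psi_J$, where $J$ runs over $n$ equal subintervals of $(2\tau,3\tau)$.
Let $f$ range over an $n$-dimensional subspace of $L^2(B)$, extended by zero.
Give the space $\mathcal P$ of pairs $(e,f)$ the norm
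$(\|e'\|^2+\|f\|^2)^{1/2}$. Define $h_{(e,f)}$ by Lemma~\ref{lem:outputs} with
\[
g^\perp=0,\qquad h^0=\tau^{-1}\mathbf 1_{\{t<\tau\}}f(a-t).
\]
Cohorts with $a-t\in B$ have ages in $A$ for $t<\tau$. For $2\tau<t<3\tau$
they have ages in $(a_0,a_0+2\tau)$, where $u_*=0$. During that period,
property (ii) gives $z=-y_*\big(f(a-t)+O(\|e\|_\infty)\big)$.

A subspace of codimension at most $k$ contains unit vectors $(e,0)$ and
$(0,f)$, and hence $(e,\pm f)$. By \eqref{eq:bump}, $\|e\|\asymp n^{-1}$ and
$\|e\|_\infty\le Cn^{-1/2}$. Put $W(t,r)=(\varsigma e(t)f(r))^+$, and choose
the sign of $f$ so that $\|W\|^2\ge\frac12\|e\|^2$. The function
$P=-W(t,a-t)/y_*$ belongs to $\W_0$ and satisfies $P\le0$, $Pu_*=0$ and
$\|P\|_\W\le C$. Also $P^0=0$. By \eqref{eq:Q},
\[
\mathcal Q_{u_*}(P,h_{(e,f)})\le-c\|W\|^2+C\|W\|\,\|e\|\,\|e\|_\infty
\le-c\,n^{-2}
\]
for large $n$. Lemma~\ref{lem:test} applies with
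$n=\lfloor c'\alpha^{-1/2}\rfloor$ and $c'$ small.

\medskip
\emph{Case (2): the perturbations.}
Take $\Lambda$, $N_i$ and $M$ as in Section~\ref{sec:upper}. Let $N=KM$, where
the integer $K\ge8$ will be fixed below. Until then no constant depends on
$K$. Let $J$ run over $N$ equal subintervals of $(0,\tau)$. For each $i\ge1$
with $\lambda_i\le\Lambda$, let $I$ run over $N_i$ equal subintervals of
$(0,\tau)$. There are $M$ pairs $(i,I)$. For
$\sigma\in\mathcal P=\R^N\times\R^M$, define $h_\sigma$ by
Lemma~\ref{lem:outputs} with
\[
e=\sum_J\sigma_J\psi_J,\qquad
g^\perp=\sum_{i,I}\sigma_{i,I}\,\psi_I\,\omega_i,\qquad h^0=0 .
\]
We have $|I|\le\tau\lambda_i/\Lambda^2$, and in particular
$\lambda_i|I|\le\tau$. Orthogonality and \eqref{eq:bump} give
$\|h_\sigma\|\le C|\sigma|$ and
\begin{equation}
\label{eq:sizes}
\|e\|_\infty\le\frac{|\sigma|}{\sqrt N},\qquad
\|e\|\le\frac{|\sigma|}N,\qquad
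\|g^\perp(t)\|\le|\sigma|,\qquad
\|g^\perp(t)\|_{-1}\le\frac{\sqrt\tau}\Lambda|\sigma| .
\end{equation}

\emph{Two simultaneous perturbations that are not observed.}
Suppose that $150k<M$, and let $Z\subset\mathcal P$ have codimension at most
$k$. Let $Z_1$ and $Z_2$ be its intersections with the two factors. Each has
codimension at most $k$ in its factor. Call $J$ \emph{bad} if its coordinate
vector is at distance more than $\frac1{10}$ from $Z_1$, and define bad pairs
$(i,I)$ in the same way using $Z_2$. The squared distances of the vectors of
an orthonormal basis from a subspace add up to its codimension. So there are
at most $100k$ bad intervals $J$ and at most $100k$ bad pairs.

Call $(i,I)$ \emph{blocked} if every $J$ contained in the middle half of $I$
is bad. That half contains at least $N/(2N_i)-2\ge N/(4N_i)$ intervals $J$.
For fixed $i$ the intervals $I$ are disjoint, so at most $400kN_i/N$ of them
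are blocked. In total at most $400kM/N\le50k$ pairs are blocked. Hence some
pair $(i,I)$ is neither bad nor blocked. Fix it, and fix an interval $J$ in
the middle half of $I$ that is not bad.

Let $\sigma^1\in Z_1$ and $\sigma^2\in Z_2$ be the orthogonal projections of
the two coordinate vectors. Put $\sigma=\sigma^1+\varsigma\sigma^2\in Z$. Then
$|\sigma|\le2$, and for $t\in J$ we have, by \eqref{eq:sizes},
\begin{equation}
\label{eq:onJ}
e(t)\ge\tfrac9{10}\psi_J(t),\qquad
\big\|\varsigma g^\perp(t)-|I|^{1/2}\omega_i\big\|_{-1}
\le\frac{\sqrt\tau}{10\Lambda}.
\end{equation}

\emph{The test adjoint.}
Write $\lambda=\lambda_i$ and set
$v=2\lambda^{1/2}(\lambda+1-\Delta)^{-1}\omega_i^+$. The resolvent preserves
positivity, so $v\ge0$. The spectral theorem gives
\[
\|v\|\le2\lambda^{-1/2},\qquad \|v\|_{H^1}\le1,\qquad
\|\Delta v\|\le2\lambda^{1/2},\qquad
(v,\omega_i)=\lambda^{-1/2}\|\omega_i^+\|^2\ge\tfrac12\lambda^{-1/2}.
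\]
Since $|I|\ge\tau\lambda/(2\Lambda^2)$, we conclude from \eqref{eq:onJ} that
\begin{equation}
\label{eq:pairing}
\varsigma\,(v,g^\perp(t))\ge
\Big(\frac1{2\sqrt2}-\frac1{10}\Big)\frac{\sqrt\tau}\Lambda
\ge\frac{\sqrt\tau}{4\Lambda}\qquad(t\in J).
\end{equation}
Define
\[
P(t,a,x)=-|J|^{-1/2}\,\mathbf 1_J(t-a)\,(1-\lambda a/\tau)^+\,v(x).
\]
This function is nonpositive and is supported in $a\le\tau$, $t\le2\tau$,
where $u_*=0$. The operator $D$ annihilates functions of $t-a$, so the
concentration on $J$ costs nothing. Indeed
$\|DP\|^2=(\lambda/\tau)\|v\|^2\le4/\tau$ and $\|\Delta P\|^2\le4\tau$, and
the last term in $\|P\|_\W^2$ is at most $1$. Thus $P\in\W_0$ and
$\|P\|_\W\le C$.

\emph{The value of the quadratic form.}
By \eqref{eq:onJ} and \eqref{eq:pairing},
\[
\int_0^T\!\!\int_\Omega P^0\varphi'(E_*)\,e\,g^\perp
\le-\frac c\Lambda|J|^{-1/2}\int_J\psi_J\le-\frac c{N\Lambda}.
\]
Property (iii) gives $|g^\parallel|\le C\|e\|_\infty$. So the other boundary
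terms in \eqref{eq:Q} are at most $C|J|^{1/2}\|e\|_\infty^2\le CN^{-3/2}$. On
the support of $P$, property (iii) and \eqref{eq:sizes} give
$\|z(t,a,\cdot)\|\le C$. So the interior term in \eqref{eq:Q} is at most
\[
C|J|^{-1/2}\int_J\int_0^\tau|e(t'+a)|\,da\,dt'
\le C|J|^{1/2}\|e\|\le CN^{-3/2}.
\]
Since $N\ge K\Lambda^2/\lambda_1$, a large fixed $K$ yields
\[
\mathcal Q_{u_*}(P,h_\sigma)\le-\frac c{N\Lambda}+\frac C{N^{3/2}}
\le-\frac{c'}{\Lambda M}.
\]
Choose $\nu$ small in \eqref{eq:scale}. Then $\alpha\Lambda M$ is small enough
for Lemma~\ref{lem:test} to apply, and $M/150>c\,\Xi_d(\alpha)$.
\end{proof}

\subsection{Large control ranges}

\begin{proposition}[No finite determining family]
\label{prop:large}
Let $\varphi$ be constant, $\mu_E\equiv0$, $T\le1$ and $UT\ge100$. Then
$k(\alpha)=\infty$ for all small $\alpha$.
\end{proposition}

\begin{proof}
Put $\tau=T/4$. Since $1+2\pi^2/\tau<U$, there is a reference control equal to
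$1+2\pi^2t/\tau^2$ on the set
$G_0=\{0<t<\tau,\ \frac14<a-t<\frac12\}$, and $G_0\subset G$. For
$f\in L^2(\frac14,\frac12)$ let $w=f(a-t)\sin(\pi t/\tau)$ and $h=Dw$ on
$G_0$, and let $h=0$ elsewhere. Then $z=S'(u_*)h$ equals $-wy_*$ on $G_0$.
Integration by parts along cohorts gives
\[
\frac12\|h\|^2-\int_Q\frac{u_*hz}{y_*}
=\frac12\int_{G_0}\big((Dw)^2-w^2Du_*\big)=-\frac12\|h\|^2 .
\]
Given $k$ observations, let $\mathcal P$ be a $(k+1)$-dimensional space of
such $h$. The form on the left is continuous in $h\in L^2$ and in the base
control. The first step of the proof of Lemma~\ref{lem:test} therefore gives a
curve $u_s$ with constant observations, such that this form, based at $u_0$,
is negative on the initial velocity.

Take $P=0$ in the second step. Then $\|q_s\|\le C\alpha$, with $C$ independent
of $k$. The remainders in \eqref{eq:identity} vanish, so both left sides of
\eqref{eq:two} are negative for small $s\ne0$. The cost constructed for (a)
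makes $u_0$ and $u_s$ stationary.
\end{proof}

\subsection{Examples}

Let $\mu_0,\beta,\chi,y^{\rm in}$ depend on age only, and let
Assumption~\ref{ass:data} and \eqref{eq:small} hold.
Theorems~\ref{thm:upper} and~\ref{thm:lower} then give the following orders as
$\alpha\downarrow0$.

\paragraph{Logistic mortality.}
For $\mu=\mu_0(a)+E$ and constant $\varphi$, we have
$k(\alpha)\asymp\alpha^{-1/2}$ for $d=1,2,3$. Time averages of the signal $E$
alone attain this order.

\paragraph{Ricker and Beverton--Holt recruitment.}
For $\mu=\mu_0(a)$ and $\varphi(E)=e^{-E}$ or $\varphi(E)=(1+E)^{-1}$,
\[
k(\alpha)\asymp
\begin{cases}
\alpha^{-2/3}, & d=1,\\
\alpha^{-2/3}|\log\alpha|^{1/3}, & d=2,\\
\alpha^{-5/7}, & d=3.
\end{cases}
\]
The feedback is the same scalar signal in all three cases, and without it
$k(\alpha)=0$. Once it acts on births, the number of observations that it
makes necessary depends on the dimension of the habitat.

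\end{document}
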